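# Learning Symmetric Submodular Functions via Tree Regrafting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time algorithm that learns every symmetric submodular function on $n$ elements within a factor $O(n^{1/3}\log^{10/3}n)$. The examples may arrive in adversarial order, and the algorithm makes only polynomially many mistakes. In particular, it learns in the PMAC model under every distribution. This improves the $O(\sqrt n)$ guarantee of Balcan, Harvey and Iwata and matches the known information-theoretic lower bound up to logarithmic factors. The analysis rests on a structure theorem: every symmetric submodular function is within $O(\log^2 n)$ of a monotone submodular function of $O(n\log n)$ bits read off a binary tree. The learner searches for a suitable tree by decreasing a potential that it cannot evaluate, using its own mistakes to choose the moves.

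***Keywords—*** Submodular functions, mistake bounds, PMAC learning, hierarchical decompositions, upper envelopes.

## 1 Introduction

Many measures of the cost of splitting a system in two are symmetric and submodular. Examples include graph and hypergraph cuts, matroid connectivity, and the mutual information between a group of variables and the remaining ones. How accurately can such a function be learned from examples in polynomial time? Balcan, Harvey and Iwata (2012) achieved a factor $O(\sqrt n)$, while the matroids of Balcan and Harvey (2018) force a factor $\tilde\Omega(n^{1/3})$. This paper closes the gap up to logarithmic factors. Our learner (a) attains the exponent $1/3$ without monotonicity, (b) runs in polynomial time without querying the target, and (c) works even when an adaptive adversary chooses the examples.

Let $V$ be a set of $n\ge2$ elements and let $f:2^V\to\mathbb R_+$ be the unknown target. In each round the learner receives a set $B$, predicts $\hat f(B)$, and then sees $f(B)$. The round is a *mistake at factor $\alpha$* unless
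$$\hat f(B)\le f(B)\le\alpha\hat f(B).$$
This is the multiplicative form of the mistake-bound model (Littlestone, 1988). In the PMAC model the examples are i.i.d., and the learner must output, with probability $1-\delta$, a hypothesis that satisfies these inequalities on a $1-\varepsilon$ fraction of the distribution.

### 1.1 Trees, Blocks and the Classifier

We first describe the main component of the learner. Throughout,
$$\ell=\lceil\log_2n\rceil,\qquad N=3\ell n,\qquad t=\lceil N^{1/3}\rceil,\qquad J=\lfloor\log_2N\rfloor,$$
$$K=2t(J+2),\qquad \gamma=2048\,\ell^2K,\qquad M=128\,N^4n^2 .$$
Given a threshold $\theta>0$, call $B$ *low* if $f(B)\le\theta$ and *high* if $f(B)>\gamma\theta$. The classifier must tell these apart, and may answer anything on other sets. Section 2.2 turns it into a real-valued predictor.

**The tree.** The classifier keeps a rooted binary tree $T$ with leaf set $V$. We identify a node with the set of leaves below it. For an internal node $P$, let $Q(P)$ be its smallest descendant, possibly $P$ itself, with more than $\frac34|P|$ elements. This descendant is unique and internal.

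The *pieces* of $P$ are the two children of $Q(P)$, together with the siblings of the nodes on the path from $Q(P)$ up to, but excluding, $P$. They partition $P$, and each has at most $\frac34|P|$ elements.

Mark the root and, recursively, every non-leaf piece of a marked node. The marked nodes form at most $\log_{4/3}n\le3\ell$ generations, each consisting of disjoint nodes. Hence
$$\Omega=\{(P,e):P\text{ marked},\ e\in P\}$$
has at most $N$ elements. Let $X_P(B)$ be the smaller of $B\cap P$ and $P\setminus B$, with ties going to $B\cap P$. We encode $B$ as
$$\tau(B)=\{(P,e)\in\Omega:e\in X_P(B)\}.$$

To *regraft $T$ along a set $A$*, draw a marked node $P$ with probability proportional to $1/|P|$ and put $X=X_P(A)$. If $X=\emptyset$, do nothing. Otherwise give $P$ two new children, namely the restrictions of its old subtree to $X$ and to $P\setminus X$. A restriction is obtained by deleting the other leaves, removing empty subtrees and suppressing nodes with one child.

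**The blocks.** The classifier also keeps disjoint *blocks* $C\subseteq\Omega$, each with a level in $\{0,\dots,J\}$ and an *owner*, which is a subset of $V$. An element has the level of its block, or level $-1$ if it is in no block. A set $X\subseteq\Omega$ is *admissible* if, for every $j\in\{0,\dots,J\}$, it has fewer than $2^j$ elements of level less than $j$.

If $\tau(B)$ violates this condition at $j$, we can *create a block for $B$*: move $2^j$ of its elements of level less than $j$ into a new block of level $j$, with owner $B$. An element enters each level at most once. So for a fixed tree at most $N/2^j$ blocks of level $j$ are created, and fewer than $2N$ in total. Every block is contained in the encoding of its owner.

An admissible $X$ is covered by the blocks and has fewer than $2^{j+1}$ elements of level $j$. A block $C$ of level $j$ is *heavy* for $X$ if $|X\cap C|>2^{j+1}/t$, so each level has at most $t$ heavy blocks. The elements of $X$ outside heavy blocks are *light*. The feature vector $\phi(X)$ consists of a constant $1$, one bit per block recording whether it is heavy, and one bit per element of $\Omega$ recording whether it is a light element of $X$. Its dimension is at most $3N$.

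For a block of level $j$, put $q_C=\min\{1,t2^j/N\}$. If $\tau(B)$ is admissible, define a measure $c_B$ on subsets of $V$ by adding:

- mass $q_C$ at the owner of each block $C$;
- mass $1$ at the owner of each block that is heavy for $\tau(B)$;
- mass $2t$ at $B$.

The total mass is at most $(J+1)t+(J+1)t+2t=K$.

> **Algorithm 1: Classifier for one threshold**
>
> Start with any tree, no blocks, weight vector $v=0$ and an empty list.
>
> Answer "low" on $B$ if $\tau(B)$ is admissible and $\langle v,\phi(\tau(B))\rangle\le3N$. Otherwise answer "high". After a wrong answer on $B$:
>
> 1. If $\tau(B)$ is inadmissible, create a block for $B$, set $v=0$ and empty the list.
> 2. Otherwise, add $\phi(\tau(B))$ to $v$ if $B$ is high, and subtract it if $B$ is low. Append $B$ to the list.
> 3. If the list now has $M$ entries, draw $A$ from the normalization of $\sum_Bc_B$, where $B$ runs over the low entries. Regraft $T$ along $A$, delete all blocks, set $v=0$ and empty the list.

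Step 1 is reached only on low sets, so all owners are low. The analysis will show that the list in Step 3 always has a low entry.

### 1.2 A Small Illustration

Fix $H\subseteq V$ of even size $h$, with $2\le h\le n/2$. Let $f(B)=1$ if $B$ splits $H$, and $f(B)=0$ otherwise.

The earlier learner approximates $f^2$ by a quadratic form in the indicator vector of $B$. Restrict such a form to sets $B\subseteq H$ and average it over the permutations of $H$. Since it vanishes at $H$, it becomes a multiple of $|B|(h-|B|)$. Comparing $|B|=1$ with $|B|=h/2$ shows that the method loses at least $\sqrt h/2$ on this function.

A bad tree also fails. Suppose $X_P(H)=H\cap P$ at every marked node. Then $\tau(\{e\})\subseteq\tau(H)$ for $e\in H$, although $f(\{e\})=1$ and $f(H)=0$. So no monotone function of $\tau$ approximates $f$.

Now regraft at the root along $H$. This makes $H$ a marked node, and $f(B)=1$ exactly when $X_H(B)\ne\emptyset$. The target has become a monotone submodular function of $\tau(B)$.

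### 1.3 Hierarchies, Envelopes and Connections to Literature

**Hierarchical decompositions.** Räcke (2002) showed that one hierarchy captures all cuts of a graph up to polylogarithmic factors. Bienkowski, Korzeniowski and Räcke (2003) and Harrelson, Hildrum and Rao (2003) construct such hierarchies by repairing a partition along violating sets. Theorem 2 below is an analogue for symmetric submodular functions, with a monotone submodular function in the role of the boundary edges. For graph cuts, our potential is half the hierarchical clustering cost of Dasgupta (2016), who also uses restrictions of a tree to the two sides of a cut. In these works the graph is known. Our learner sees only the values that an adversary reveals.

**Upper envelopes.** For each tree and block system, we exhibit a linear function of the features that dominates the target on all admissible sets. Step 2 is a perceptron update, which we compare with this envelope in the standard way for inseparable data (Freund and Schapire, 1999). The envelope may be loose on low sets. In that case the mistakes tell us how to improve the tree.

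### 1.4 Literature Review

**Learning from examples.** Balcan and Harvey (2018) introduced the PMAC model and proved bounds of $O(\sqrt n)$ and $\tilde\Omega(n^{1/3})$ for monotone submodular functions. Their algorithm uses the ellipsoidal approximation of Goemans, Harvey, Iwata and Mirrokni (2009). Balcan, Harvey and Iwata (2012) extended this approach to symmetric functions. To our knowledge, theirs is the best published learning guarantee for that class. For the related problem of agnostically learning disjunctions, Awasthi, Blum and Sheffet (2010) improved a factor $\sqrt n$ to roughly $n^{1/3}$.

**Sketches and queries.** Badanidiyuru et al. (2012) and Cohavi and Dobzinski (2017) construct $\tilde O(\sqrt n)$-approximate sketches of valuations from oracle access. The latter store greedily chosen bundles grouped by size, which resemble our blocks. Devanur et al. (2013) show that graph cuts approximate symmetric submodular functions only within $\Theta(n)$. With polynomially many value queries, approximating a monotone submodular function everywhere requires a factor $\Omega(\sqrt{n/\log n})$ (Svitkina and Fleischer, 2011).

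## 2 Theory for Online Learning

The target is fixed in advance and satisfies the following assumptions.

- **[A1]** (Submodularity) $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B$.
- **[A2]** (Symmetry) $f(B)=f(V\setminus B)$ for all $B$.
- **[A3]** (Normalization) $f(\emptyset)=0$.

**Discussion of assumptions.** We place no bound on the range of $f$. Assumption [A3] is only a convenience: lowering $f(\emptyset)$ and $f(V)$ to zero preserves [A1], and these two values can be memorized.

The class also contains a copy of every normalized monotone submodular function $g$ on a set $U$. Add an element $r$, and put $f(B)=g(B)$ if $r\notin B$ and $f(B)=g(U\setminus B)$ otherwise. Then [A1] follows from submodularity of $g$ when both sets or neither contain $r$, and from monotonicity of $g$ when exactly one does.

**Theorem 1.** *Assume [A1]–[A3], and let $\alpha=2\gamma=O(n^{1/3}\log^{10/3}n)$. There is a randomized online learner that uses $\mathrm{poly}(n)$ time per round and has the following guarantee. For every $\delta\in(0,1)$ and every adaptively chosen infinite sequence of sets, with probability at least $1-\delta$ it makes at most*
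$$\mathrm{poly}(n)\cdot\log(2/\delta)$$
*mistakes at factor $\alpha$. Its hypothesis is deterministic given its state, and changes only after a mistake.*

The only operations on labels are comparisons and rounding to powers of two. The proof also gives the following structural statement.

**Theorem 2.** *Assume [A1]–[A3]. There are a binary tree on $V$ and a monotone submodular function $F$ on its set $\Omega$, where $|\Omega|\le3\ell n$, such that*
$$f(B)\le F(\tau(B))\le192\,\ell^2f(B)\qquad\text{for all }B\subseteq V.$$

### 2.1 What the Theorem Gives

**PMAC learning.** We apply the conversion of Angluin (1988). Let $m$ be the mistake bound for failure probability $\delta/2$. Run the learner on i.i.d. examples, and return the first hypothesis that survives $\lceil\varepsilon^{-1}\ln(2(m+1)/\delta)\rceil$ consecutive rounds. Abort after $m+1$ mistakes. A hypothesis with error above $\varepsilon$ survives with probability at most $\delta/(2m+2)$. A union bound shows that symmetric submodular functions are PMAC-learnable within $\alpha$, under every distribution, in time $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$.

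**Optimality.** Balcan and Harvey (2018) prove that PMAC learning matroid rank functions from polynomially many examples requires a factor $\tilde\Omega(n^{1/3})$, even for constant $\varepsilon,\delta$ and unlimited computation. The embedding above transfers this bound to symmetric functions, and the conversion transfers it to polynomial mistake bounds. So $1/3$ is the optimal exponent in both models.

**Approximation everywhere.** If each round supplies a counterexample to the current hypothesis, then with high probability the learner reaches, in polynomial time, a hypothesis that is within $\alpha$ on all $2^n$ sets. By the lower bound of Svitkina and Fleischer and the same embedding, polynomially many value queries cannot achieve this.

### 2.2 Scales and Real-Valued Predictions

For $f(B)>0$, let the *scale* $\theta_B$ be the least number $2^i\ge f(B)$ with $i\in\mathbb Z$. The full learner runs one classifier for each scale it has met.

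> **Algorithm 2: Real-valued learner**
>
> Keep a partition of $V$, initially $\{V\}$, and a family of copies of Algorithm 1 indexed by thresholds, initially empty.
>
> Predict $0$ if $B$ is a union of cells. Otherwise predict $\hat\theta/2$, where $\hat\theta$ is the least threshold whose classifier answers "low". If there is none, predict $1$. After a mistake, apply the first rule that fits:
>
> 1. If $f(B)=0$, refine the partition by $B$.
> 2. If there is no classifier for $\theta_B$, create one.
> 3. If the classifier for $\theta_B$ answered "high", update it with $B$ as a low set.
> 4. Update the classifier for $\hat\theta$ with $B$ as a high set.

The next lemma, proved in Appendix A.2, reduces Theorem 1 to the analysis of one classifier.

**Lemma 3 (Scales).** *The positive values of $f$ have at most $\sigma=n^2(2\ell+1)$ scales. Rules 3 and 4 always correct a wrong answer of the classifier concerned. If each classifier is updated at most $m$ times, Algorithm 2 makes at most $n+\sigma(m+1)$ mistakes at factor $2\gamma$.*

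### 2.3 Intuition and Proof

Every tree yields a monotone submodular upper bound on $f$, and every block system yields a linear upper bound on that. If the perceptron keeps making mistakes, the linear bound must be large on low sets. The blocks account for at most a factor $K$ of this, so the tree is responsible for the rest. Regrafting along the sets on which the tree is loose then lowers a bounded potential.

We now give the proof. The propositions it uses are proved in Appendix A.1. For any set function $g$, write $g(A\mid S)=g(A\cup S)-g(S)$.

**The upper bound and the potential.** Order the leaves of $T$ at random, using an independent fair coin at each internal node to decide which child comes first. Let $L_P$ be the set of elements that precede the node $P$. Define
$$g_P(Z)=\mathbb E\,f(Z\mid L_P)\quad(Z\subseteq P),\qquad\qquad\Psi(T)=\sum_{e\in V}\mathbb E\,f(L_{\{e\}}).$$
For a marked node $P$, let $W$ be a uniformly random union of its pieces, and put
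$$h_P(Y)=\mathbb E\,g_P(Y\cap W),\qquad H_P(Z)=\min_{Z\subseteq Y\subseteq P}h_P(Y).$$
Finally, for $X\subseteq\Omega$, let
$$F(X)=4\ell\sum_{P\text{ marked}}H_P(\{e:(P,e)\in X\}).$$
By Proposition 5, $F$ is normalized, monotone and submodular, and
$$f(B)\le F(\tau(B))\quad\text{for all }B.\tag{1}$$
By Proposition 6, if $T'$ is obtained by regrafting $T$ along $A$, then
$$\mathbb E\,\Psi(T')-\Psi(T)\le\frac1\kappa\Big(3\ell f(A)-\frac{F(\tau(A))}{64\ell}\Big),\qquad\kappa=\sum_{P\text{ marked}}\frac1{|P|}\le n.\tag{2}$$

For a tree that minimizes $\Psi$, the left side of (2) is nonnegative for every $A$. Together with (1), this proves Theorem 2.

**Truncation.** To analyze Algorithm 1, rescale so that $\theta=1$, and define
$$f'(B)=\min_{Y\subseteq V}\{f(Y)+2\gamma|B\triangle Y|\}.$$
The minimand is jointly submodular in $(B,Y)$, because $|B\triangle Y|$ is the cut function of a matching between two copies of $V$. Partial minimization preserves submodularity, so $f'$ satisfies [A1]. It also satisfies [A2] and [A3].

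We have $\min\{f,2\gamma\}\le f'\le f$, so low sets stay low and high sets stay high. Taking $Y\in\{\emptyset,V\}$ gives $f'\le\gamma n$. We may therefore replace $f$ by $f'$ in the analysis of the classifier. Then $g_P\le\gamma n$ at every node, and for every tree
$$0\le\Psi(T)\le\gamma n^2,\qquad F(\Omega)\le4\ell\gamma n^2.\tag{3}$$

**A full list shows that the tree is loose.** While a list fills up, the tree and the blocks stay fixed. Write $\phi_B=\phi(\tau(B))$. Proposition 7 provides a vector $w$ with entries in $[0,F(\Omega)]$ such that, whenever $\tau(B)$ is admissible,
$$f(B)\le F(\tau(B))\le\langle w,\phi_B\rangle\le\sum_Ac_B(A)\,F(\tau(A)).\tag{4}$$
The last inequality uses $F(C)\le F(\tau(A))$ for a block $C$ with owner $A$.

Put $v^*=6Nw/\gamma$. By (3), its entries are at most $8N^2n$, so
$$\|v^*\|^2\le192N^5n^2=\tfrac32NM.$$
We track $\|v-v^*\|^2$, using $\|\phi_B\|^2\le3N$.

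- At a mistake on a high set, $\langle v,\phi_B\rangle\le3N$, while $\langle v^*,\phi_B\rangle>6N$ by (4). The change is $2\langle v-v^*,\phi_B\rangle+\|\phi_B\|^2\le-3N$.
- At a mistake on a low set, $\langle v,\phi_B\rangle>3N$. The change is at most $-3N+2\langle v^*,\phi_B\rangle$.

The squared distance starts at $\|v^*\|^2$ and stays nonnegative. After $M$ mistakes, therefore,
$$\sum_{B\text{ low}}\langle v^*,\phi_B\rangle\ge\tfrac34NM,\qquad\text{that is,}\qquad\sum_{B\text{ low}}\langle w,\phi_B\rangle\ge\frac{\gamma M}8,$$
where the sums run over the list. In particular, the list has a low entry. The measure $\sum_Bc_B$ has mass at most $MK$, so by (4) the set $A$ drawn in Step 3 satisfies
$$\mathbb E\,F(\tau(A))\ge\frac{\gamma}{8K}=256\,\ell^2.$$
Every possible $A$ is low. Thus (2) gives, conditionally on the entire history before Step 3,
$$\mathbb E\,\Psi(T')-\Psi(T)\le\frac{3\ell-4\ell}{\kappa}\le-\frac1n.\tag{5}$$

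**Counting mistakes.** Let $R$ be the total number of executions of Step 3, and let $\Psi_i$ be the potential after $\min\{i,R\}$ of them. By (3) and (5),
$$0\le\mathbb E\,\Psi_i\le\gamma n^2-\mathbb E\min\{i,R\}/n.$$
Hence $\mathbb E R\le\gamma n^3$, and $\mathbb P(R\ge2\gamma n^3)\le1/2$. This argument applies from any starting tree and against any adaptive adversary. Repeating it gives
$$\mathbb P(R\ge2k\gamma n^3)\le2^{-k}\qquad\text{for every integer }k\ge1.$$

Each of the $R+1$ phases delimited by Step 3 creates fewer than $2N$ blocks, so it contains at most $2NM$ updates. With probability at least $1-2^{-k}$, the classifier is therefore updated at most $4k\gamma n^3NM$ times.

Take $k=\lceil\log_2(\sigma/\delta)\rceil$. A union bound over the scales of the original target, followed by Lemma 3, gives the mistake bound of Theorem 1. There are at most $\sigma$ classifiers. Each stores a tree, fewer than $2N$ blocks, at most $M$ examples and an integer vector with entries of magnitude at most $M$. Every round therefore takes polynomial time. ∎

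## 3 Summary

Symmetric submodular functions are learnable in polynomial time within $\tilde O(n^{1/3})$, from random examples and from adversarial ones, and the exponent cannot be improved. Two facts drive the result. A suitable tree converts a symmetric function into a monotone one at polylogarithmic cost, and a learner with an unsuitable tree can repair it using only its mistakes. We have not optimized the logarithmic factors or the mistake bound, whose degree is large. We also leave open whether an efficient deterministic learner achieves the same guarantee.

## A Appendix

### A.1 Remaining Propositions

We use three standard facts about a normalized symmetric submodular function $g$ on a set $P$. First, $2g(A)=g(A)+g(P\setminus A)\ge0$, so $g$ is nonnegative and hence subadditive. Second, subadditivity and submodularity applied to $A$ and $P\setminus B$ give
$$g(A\triangle B)\le g(A\setminus B)+g(B\setminus A)\le g(A)+g(B).\tag{6}$$
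Third, let $D_1,\dots,D_k$ be disjoint with union $D$, and suppose $\bigcup_{j<i}D_j\subseteq S_i\subseteq P\setminus\bigcup_{j\ge i}D_j$ for each $i$. Then
$$-g(D)\le\sum_ig(D_i\mid S_i)\le g(D).\tag{7}$$
Indeed, by diminishing returns the sum is largest for the smallest allowed sets $S_i$, where it telescopes to $g(D)$. It is smallest for the largest allowed sets, where it telescopes to $g(P)-g(P\setminus D)=-g(D)$.

**Proposition 4 (Local functions).** *For every tree, the following hold.*

*(a) Each $g_P$ is normalized, symmetric and submodular on $P$. Moreover, $g_V=f$, and $g_P=0$ at a leaf.*

*(b) If $C$ is a descendant of $P$ and $Z\subseteq C$, then $g_C(Z)=\mathbb E\,g_P(Z\mid L_C\cap P)$.*

*(c) For every $B$, $\sum_{P\text{ marked}}g_P(X_P(B))\le3\ell f(B)$.*

**Proof.** (a) Normalization, submodularity and $g_V=f$ are immediate. The set $R_P$ of elements that follow $P$ has the same law as $L_P$, and [A2] gives $f(L_P\cup Z)=f(R_P\cup(P\setminus Z))$. Taking expectations proves symmetry. A normalized symmetric function on one element is zero.

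(b) The set $L_C$ is the union of $L_P$ and $L_C\cap P$. These depend on disjoint sets of coins, so we may average over $L_P$ first.

(c) Complete one generation of marked nodes to a partition of $V$ by adding leaves. Its parts are intervals in every realization of the order. By (7), $\sum_Pf(B\cap P\mid L_P)\le f(B)$, where the sum is over these parts. Take expectations, use $g_P(B\cap P)=g_P(X_P(B))$, and add over the generations. ∎

**Proposition 5 (Monotone upper bound).** *For every tree, $F$ is normalized, monotone and submodular, and (1) holds.*

**Proof.** Each $h_P$ is normalized, nonnegative and submodular. So $H_P$ is normalized and monotone. If $Y$ and $Y'$ attain the minima for $Z$ and $Z'$, then $Y\cup Y'$ and $Y\cap Y'$ are feasible for $Z\cup Z'$ and $Z\cap Z'$. Hence $H_P$ is submodular, and $F$ has the stated properties.

Fix a marked node $P$. Put $g=g_P$ and $Z=X_P(B)$, and let $Y\supseteq Z$ attain $H_P(Z)$. For a fixed union of pieces $W_0$, the set $W\triangle W_0$ has the same law as $W$, and
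$$Y\cap W_0=(Y\cap W)\triangle(Y\cap(W\triangle W_0)).$$
Thus (6) gives
$$g(Y\cap W_0)\le2h_P(Y)=2H_P(Z).\tag{8}$$

Fix any ordering $C_1,\dots,C_k$ of the pieces. Identify an interval $I$ of pieces with its union, let $S_I$ be the union of the pieces before it, and set $a(I)=g(Z\cap I\mid S_I)$. Split $I$ into consecutive intervals $I^-$ and $I^+$. Diminishing returns gives $a(I)\le a(I^-)+g(Z\cap I^+\mid S_I)$. Therefore
$$
\begin{aligned}
a(I)-a(I^-)-a(I^+)&\le g(Z\cap I^+\mid S_I)-g(Z\cap I^+\mid S_I\cup I^-)\\
&\le g(Y\cap I^+\mid S_I)-g(Y\cap I^+\mid S_I\cup I^-).
\end{aligned}\tag{9}
$$
The second step holds because the first right-hand side equals $g(I^-\mid S_I)-g(I^-\mid S_I\cup(Z\cap I^+))$, which is nondecreasing in $Z$.

Start with the full interval. In each round, split every interval that has more than one piece into two with as nearly equal numbers of pieces as possible. This ends after at most $\ell$ rounds.

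Sum (9) over the intervals split in one round, and let $W_0$ be the union of their right halves. Apply (7) to the disjoint sets $Y\cap I^+$, taken from left to right. The first terms sum to at most $g(Y\cap W_0)$, and the subtracted terms sum to at least $-g(Y\cap W_0)$. By (8), the round contributes at most $4H_P(Z)$. Adding over the rounds gives
$$g(Z)\le\sum_ig(Z\cap C_i\mid C_1\cup\dots\cup C_{i-1})+4\ell H_P(Z).$$

Now average over the ordering induced by the coins of the tree. By Proposition 4(b) and the symmetry of the local functions,
$$g_P(B\cap P)\le\sum_{C\text{ piece of }P}g_C(B\cap C)+4\ell H_P(X_P(B)).$$
Sum over all marked $P$. Every piece is marked or is a leaf, so the local terms telescope to $g_V(B)=f(B)$. This proves (1). ∎

**Proposition 6 (Regrafting).** *Inequality (2) holds for every tree $T$ and every $A\subseteq V$.*

**Proof.** Condition on the chosen node $P$, and put $g=g_P$, $X=X_P(A)$ and $\bar X=P\setminus X$. We claim that
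$$\Psi(T')-\Psi(T)\le|P|\Big(g(X)-\frac{h_P(X)}{16}\Big).\tag{10}$$
Averaging (10) with probabilities $1/(\kappa|P|)$ gives (2), by Proposition 4(c) and $h_P\ge H_P$. The claim is trivial if $X=\emptyset$, so assume otherwise.

The regraft changes neither the law of $L_P$ nor the law of $L_{\{e\}}$ for $e\notin P$. For $e\in P$, let $S_e=L_{\{e\}}\cap P$ in the old tree. By independence,
$$\mathbb E f(L_{\{e\}})=\mathbb E f(L_P)+\mathbb E\,g(S_e).$$
The same identity holds in the new tree with the same function $g$, so it suffices to compare the last terms.

The random order of a restricted subtree has the law of the restriction of the old random order. Thus, for $e\in X$, the new predecessor set within $P$ is distributed as $S_e\cap X$ or $S_e\cup\bar X$, each with probability $1/2$. For $e\in\bar X$, it is distributed as $S_e\cap\bar X$ or $S_e\cup X$.

For any $S\subseteq P$, submodularity applied to the pairs $(S,X)$ and $(S,\bar X)$ gives
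$$\tfrac12\big[g(S\cap X)+g(S\cup\bar X)\big]+\tfrac12\big[g(S\cap\bar X)+g(S\cup X)\big]\le g(S)+g(X).$$
Both brackets are nonnegative, and $g(S\cup\bar X)=g(X\setminus S)$. So the contribution of each $e\in P$ to $\Psi$ changes by at most $g(X)$. For $e\in\bar X$ it changes by at most $g(X)-b_e/2$, where
$$b_e=\mathbb E\big[g(X\cap S_e)+g(X\setminus S_e)\big]\ge g(X).$$

Now take $e\in Q(P)\setminus X$, and let $C$ be the child of $Q(P)$ that contains $e$. The other pieces of $P$ precede $e$ with probability $1/2$ each, independently of one another and of $S_e\cap C$. So if $W_0$ is a union of pieces other than $C$, then $S_e'=S_e\triangle W_0$ has the same law as $S_e$. Moreover,
$$X\cap W_0=(X\cap S_e)\triangle(X\cap S_e')=(X\setminus S_e)\triangle(X\setminus S_e').$$
Applying (6) to both expressions and averaging yields $g(X\cap W_0)\le b_e$.

If instead $W_0$ is a union of pieces that includes $C$, then (6) and the previous bound for $P\setminus W_0$ give
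$$g(X\cap W_0)\le g(X)+g(X\setminus W_0)\le2b_e.$$
Hence $h_P(X)\le2b_e$.

Since $|Q(P)|>\frac34|P|$ and $|X|\le\frac12|P|$, there are at least $|P|/4$ such elements $e$. Each lowers the bound $|P|\,g(X)$ by $b_e/2\ge h_P(X)/4$. This proves (10). ∎

**Proposition 7 (Linear envelope).** *Fix a block system, and let $F$ be normalized, monotone and submodular on $\Omega$. There is a vector $w$ with entries in $[0,F(\Omega)]$ such that every admissible $X$ satisfies*
$$F(X)\le\langle w,\phi(X)\rangle\le\sum_Cq_CF(C)+\sum_{C\text{ heavy}}F(C)+2tF(X).$$

**Proof.** Choose each block $C$ independently with probability $q_C$, and let $U$ be the union of the chosen blocks. Give the constant feature weight $\mathbb EF(U)$, a block $C$ weight $F(C)$, and an element $u$ weight $w_u=\mathbb EF(\{u\}\mid U)$. Monotonicity and submodularity give
$$F(X)\le F(U)+\sum_{C\text{ heavy}}F(C)+\sum_{u\text{ light}}F(\{u\}\mid U).$$
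Taking expectations proves the first inequality.

Since $\mathbb EF(U)\le\sum_Cq_CF(C)$, it remains to bound the weight of the light elements. Let $C$ be a non-heavy block of level $j$. If $q_C=1$, its elements have weight zero. Otherwise,
$$|X\cap C|\le\frac{2^{j+1}}t=\frac{2Nq_C}{t^2}\le2tq_C,$$
and every $u\in X\cap C$ satisfies $w_u\le\mathbb EF(X\cap C\mid U\setminus C)$. The set $U\setminus C$ is independent of whether $C$ is chosen. Therefore
$$\sum_{u\text{ light}}w_u\le2t\sum_Cq_C\,\mathbb EF(X\cap C\mid U\setminus C)=2t\,\mathbb E\sum_{C\text{ chosen}}F(X\cap C\mid U\setminus C).$$
List the chosen blocks in any order, and replace $U\setminus C$ by the part of $X$ in the earlier chosen blocks. This can only increase each term, and the resulting sum telescopes to $F(X\cap U)\le F(X)$. ∎

### A.2 Proof of the Scale Lemma

We count the scales using an observation of Devanur et al. (2013). For distinct $u,v\in V$, let $S_{uv}$ minimize $f$ among the sets that contain $u$ but not $v$. For $B\notin\{\emptyset,V\}$,
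$$B=\bigcup_{u\in B}\ \bigcap_{v\notin B}S_{uv}.$$
A nonnegative submodular function is subadditive under both unions and intersections. With $\lambda_B=\max_{u\in B,\,v\notin B}f(S_{uv})$, we obtain
$$\lambda_B\le f(B)\le n^2\lambda_B.$$
There are at most $n^2$ possible values of $\lambda_B$, and each accounts for at most $2\ell+1$ scales. So there are at most $\sigma$ scales, and Rule 2 is used at most $\sigma$ times.

The zero sets of $f$ are closed under complement, union and intersection, so every union of cells has value zero. A prediction of $0$ is therefore always correct. Each use of Rule 1 strictly refines the partition, which can happen fewer than $n$ times.

Under Rule 3, $f(B)\le\theta_B$, so the answer "high" was wrong. Under Rule 4, the classifier for $\theta_B$ answered "low", so $\hat\theta\le\theta_B$ and $\hat f(B)=\hat\theta/2<f(B)$. The round can then be a mistake only if $f(B)>2\gamma\hat f(B)=\gamma\hat\theta$. Thus the answer "low" at threshold $\hat\theta$ was wrong. Rules 3 and 4 are used at most $\sigma m$ times in total, which completes the count. ∎
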